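# Do Distributed and Pooled $\ell_0$-Constrained Quantile Regression Select the Same Variables? A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $\ell_0$ constraint lets the analyst ask for a list of $s$ variables out of $d$. We ask whether the multi-stage surrogate-loss estimator for quantile regression, computed from $N$ observations on $m$ machines, returns the same list as the pooled estimator. For a Gaussian design, an over-specified sparsity level and a polynomially wide range of $m$, the long-run number of discrepancies has exact order $(s^4m^2/N)^{1/3}\log d$ when this quantity is large, and is zero when it is small. Neither further stages nor a better initial estimator changes this order, although the two estimation errors agree to first order. We also determine the order of the distance between the two estimators. This gives separate thresholds on $m$ for identical selection and for asymptotic equivalence.

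**Keywords:** distributed estimation; $\ell_0$ constraint; quantile regression; surrogate loss; variable selection

**MSC:** 62F12; 62J07

## 1. Introduction

Quantile regression [1] models a conditional quantile of the response. With many predictors, it can be combined with an $\ell_0$ penalty or constraint [2,3]. The constraint fixes the number $s$ of selected variables in advance, which suits a study that can follow up only a given number of candidates.

Zhao and Lian [4] proposed a distributed version of the constrained estimator. They computed it by iterative hard thresholding (IHT) and obtained the pooled convergence rate for $m\le\sqrt N/(s^2\log(d\vee n))$, where $n=N/m$. One of their motivations is the extraction of a prescribed number of top genes. In such a use, the output that matters is the list. Their theory takes $s$ to be a multiple of the true sparsity, so many places on the list go to nearly tied variables. A convergence rate does not tell us whether distributing the data changes which variables get those places.

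*Literature Review on Distributed Variable Selection and Our Contribution*

The surrogate-loss method originates in [5–7]. For smooth and strongly convex problems, ref. [8] showed that its stages converge linearly to the pooled estimator when the local losses are sufficiently similar. For sparse quantile regression, refs. [9–11] attained pooled rates using pseudo-responses or smoothing with an $\ell_1$ penalty, and [9,11] also studied recovery of the true support. Ref. [12] screened variables by signed voting. Distributed $\ell_0$ methods for least squares were developed in [13,14]. The selection guarantees in this literature concern the true support. Closer to our question, ref. [15] reported experiments in which two implementations of a sparse solver often return different supports when many features are nearly tied. We know of no theorem that counts the discrepancies between a distributed list and the pooled list. Our question is the following.

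> If the distributed procedure is run for arbitrarily many stages, in how many variables does its list differ from the pooled list?

We answer it with matching upper and lower bounds of order

$$K=\left(\frac{s^4m^2}{N}\right)^{1/3}\log d. \tag{1}$$

The proof balances the cost of exchanging variables against a random gain, in the spirit of the Imry–Ma argument [16]. The size of the gain reflects the square-root behavior of the quantile score, familiar from [17]. The main difficulty is that every stage reuses the same local sample. We handle it by revealing that sample in shrinking slabs, a device suggested by the preprocessing algorithm of [18].

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives an example. Section 5 discusses limitations. The proof is in Appendix A.

## 2. Background and Methodology

### *2.1. The Pooled Estimator*

We observe $N$ independent copies of $(x,y)$, where $y=x^{\mathrm T}\theta_0+\epsilon$ and $\theta_0\in\mathbb R^d$ has $s_0$ nonzero components. We call these components active and the others null. Let $\rho_\tau(u)=u(\tau-I\{u\le0\})$ and $\psi_\theta(x,y)=I\{y\le x^{\mathrm T}\theta\}-\tau$. The pooled loss and its subgradient are

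$$\mathcal L_N(\theta)=\frac1N\sum_{i=1}^N\rho_\tau(y_i-x_i^{\mathrm T}\theta),\qquad \nabla\mathcal L_N(\theta)=\frac1N\sum_{i=1}^Nx_i\psi_\theta(x_i,y_i).$$

The pooled estimator is $\widehat\theta\in\arg\min_{\|\theta\|_0\le s}\mathcal L_N(\theta)$.

### *2.2. The Distributed Estimator*

Machine 1 holds the first $n$ observations, which define $\mathcal L_1$ and $\nabla\mathcal L_1$ in the same way. The stages of [4] are defined by

$$\widetilde{\mathcal L}_a(\theta)=\mathcal L_1(\theta)-\langle\theta,\nabla\mathcal L_1(a)-\nabla\mathcal L_N(a)\rangle,\qquad \theta^{(t+1)}\in\underset{\|\theta\|_0\le s}{\arg\min}\ \widetilde{\mathcal L}_{\theta^{(t)}}(\theta). \tag{2}$$

We study the exact minimizers, so no discrepancy is due to optimization error. Let $\widehat S$ and $S_t$ be the supports of $\widehat\theta$ and $\theta^{(t)}$, enlarged arbitrarily to size $s$ if necessary. The number of discrepancies at stage $t$ is

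$$D_t=|S_t\setminus\widehat S|.$$

## 3. Main Results

We let $N\to\infty$, with $\tau\in(0,1)$ and the error distribution fixed, and impose the following conditions.

(C1) $x\sim N(0,I_d)$ is independent of $\epsilon$. The error has a bounded Lipschitz density $f$, with $f(0)>0$ and $P(\epsilon\le0)=\tau$.

(C2) $s_0\le s/2$, and every active coefficient has magnitude at least $3f(0)^{-1}\sqrt{\tau(1-\tau)\log d/N}$.

(C3) $\log N=O(\log d)$, $\log^2N\le s\le\sqrt d$, and

$$\left(\frac{N}{s\log d}\right)^{1/3}\ll m\lesssim\left(\frac{N}{s\log^3d}\right)^{1/2}.$$

(C4) $\theta^{(0)}$ is $s$-sparse and, with probability tending to one, lies within a fixed distance of $\theta_0$.

Condition (C1) makes the gaps between competing variables explicit. Condition (C2) asks only that the signals be detectable from the pooled sample. The upper limit on $m$ in (C3) is equivalent to $K=O(s)$, beyond which (1) cannot describe $D_t\le s$. The lower limit makes the contribution of machine 1 to the pooled score negligible. In (C4), the initial estimator may depend on the data in any way. It may be the local estimator, $\widehat\theta$, or $\theta_0$ itself.

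Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$, $\tau$, $f$ and the constants in (C3)–(C4). Put $T_0=(\log\log N)^3$.

**Theorem 1.** *Assume (C1)–(C4) and fix $\alpha\in(0,1)$. For all large $N$, with probability at least $1-\alpha$, all the minimizers exist. However they are chosen, the following statements hold simultaneously for all $t\ge T_0$.*

*(i) $\|\theta^{(t)}-\theta_0\|=(1+o(1))\|\widehat\theta-\theta_0\|\asymp\sqrt{s\log d/N}$.*

*(ii) $D_t\le CK$ and $\|\theta^{(t)}-\widehat\theta\|^2\le C(K\vee1)\log d/N$.*

*(iii) If $K\ge C$, then*

$$\max\{D_t,D_{t+1}\}\ge cK,\qquad \max_{t'\in\{t,t+1\}}\|\theta^{(t')}-\widehat\theta\|^2\ge \frac{cK\log d}{N}.$$

For large $K$, the average of $D_t$ over any two or more consecutive late stages is therefore of order $K$. The average distance to $\widehat\theta$ is of order $(s^2/(nN))^{1/3}\log d$. Since $D_t$ is an integer and $s\to\infty$, two thresholds follow at once.

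**Corollary 1.** *Assume (C1)–(C4).*

*(a) If $m\ll\sqrt N/(s^2\log^{3/2}d)$, then with probability tending to one, $S_t=\widehat S$ for all $t\ge T_0$. If $m\gg\sqrt N/(s^2\log^{3/2}d)$, then with probability tending to one, no two consecutive stages after $T_0$ both select $\widehat S$.*

*(b) The ratio $\sup_{t\ge T_0}\|\theta^{(t)}-\widehat\theta\|/\|\widehat\theta-\theta_0\|$ tends to zero in probability if and only if $m\ll\sqrt N/(s^{1/2}\log^{3/2}d)$.*

**Remark 1.** *Informally, the exponent arises as follows. Exchanging $J$ variables near the end of the list raises the pooled loss by about $J^2/(sN)$. It moves the estimator by $\delta=\sqrt{J\log d/N}$ and so changes the signs of about $n\delta$ local residuals. The best of the $e^{O(J)}$ such exchanges gains about $\delta^{3/2}\sqrt{J/n}$ from the resulting noise in the surrogate loss. Cost and gain balance at $J=K$.*

**Remark 2.** *The discrepancy comes from minimizing the surrogate loss. Let $P_s$ keep the $s$ components of largest magnitude. The list selected by $P_s(\theta^{(t)}-\nabla\mathcal L_N(\theta^{(t)})/f(0))$ differs from $\widehat S$ in only $o(K)$ variables, as shown in Step 1 of Appendix A.6. This correction uses one more round and requires $f(0)$.*

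## 4. An Illustration

Take $d=N$, $s\asymp N^{1/20}$ and $m\asymp N^\gamma$. Condition (C3) holds for $19/60\le\gamma<19/40$. Throughout this range, the distributed and pooled estimation errors have ratio tending to one. For $\gamma<2/5$, the lists are identical. For $\gamma\ge2/5$, they differ on average in order $N^{(2\gamma-4/5)/3}\log N$ variables. At the end of the range, $m\asymp N^{19/40}/\log^{3/2}N$, a fixed fraction of the list differs.

The largest number of machines allowed in [4] is $m\asymp N^{2/5}/\log N$ in this example. There $K\asymp(\log N)^{1/3}$, so the lists already disagree.

## 5. Conclusions

A distributed $\ell_0$-constrained estimator can match the pooled estimator in accuracy while selecting different variables. The number of such variables follows the cube-root law (1), and additional stages do not reduce its order.

The result has limitations. It concerns independent Gaussian predictors and the exact minimizers in (2), and does not cover the output of finitely many IHT steps. The lower bound applies to at least one of every two consecutive stages. Values of $m$ below the range in (C3) are not treated. The analysis is asymptotic, and we make no claim about the constants at practical sample sizes.

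## Appendix A. Proof of Theorem 1

### *A.1. Notation and Two Elementary Bounds*

Rescaling $y$ and $\theta_0$ rescales all the estimators, so we assume $f(0)=1$. Put

$$\ell=\log d,\qquad \kappa=\frac{s\ell}{n},\qquad r=\sqrt{\frac{s\ell}{N}},\qquad p=\lceil\log_2\log_2N\rceil,$$

$$\delta(J)=\sqrt{\frac{\ell J}{N}},\qquad h(J)=J+\frac{J^2}{s},\qquad \omega(w,h)=\sqrt{\frac{wh}{n}}+\frac hn.$$

By (C3), $r\to0$, $m\sqrt\kappa\to\infty$, $p=O(\log\ell)$, and

$$\frac\kappa r\le\frac C\ell,\qquad \frac{\kappa}{\delta(K)}=\frac{K}{s\ell}\le\frac C\ell,\qquad sN\kappa\,\delta(J)=K^{3/2}J^{1/2},\qquad \frac{\delta(J)J}{n}=\kappa^2\Big(\frac JK\Big)^{3/2}. \tag{A1}$$

All $o(\cdot)$ terms are uniform in the stages and sets involved. For an index set $S$, the vector $v_S$ equals $v$ on $S$ and zero elsewhere. Let $\|v\|_*=\max_{|S|\le2s}\|v_S\|$.

Let $P$ be the law of $(x,y)$, let $P_n$ be the empirical measure on machine 1, and let $\mathcal L(\theta)=E[\rho_\tau(y-x^{\mathrm T}\theta)-\rho_\tau(\epsilon)]$. Since $f$ is Lipschitz,

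$$\|\nabla\mathcal L(\theta)-(\theta-\theta_0)\|\le C\|\theta-\theta_0\|^2.$$

Define $G=\nabla\mathcal L_1-\nabla\mathcal L$, $G_N=\nabla\mathcal L_N-\nabla\mathcal L$, and

$$\begin{aligned}W(\theta,\theta')&=(\mathcal L_1-\mathcal L)(\theta)-(\mathcal L_1-\mathcal L)(\theta')-\langle G(\theta'),\theta-\theta'\rangle\\&=\int_0^1\langle G(\theta'+u(\theta-\theta'))-G(\theta'),\theta-\theta'\rangle\,du.\end{aligned}$$

*Bernstein bound.* Suppose $|\varphi|\le|x^{\mathrm T}v|\chi$, where $\|v\|=1$, $0\le\chi\le1$, and $E[\chi\mid x]\le C(w+|x^{\mathrm T}u|)$ for some $\|u\|\le w$. Then $P|\varphi|^j\le C^jj!\,w$ for $j\ge2$. Since $E e^{\lambda n(P_n-P)\varphi}\le\exp\{nP(e^{\lambda\varphi}-1-\lambda\varphi)\}$, we obtain

$$|(P_n-P)\varphi|\le C\omega(w,h)\quad\text{with probability at least }1-2e^{-h}. \tag{A2}$$

The same bound holds when $nP_n$ is a Poisson process of intensity $nP$, for which the exponential formula is an equality. We may take $\chi=|\psi_\theta-\psi_{\theta'}|$ and $w=\|\theta-\theta'\|$. Thus (A2) applies to $\langle G(\theta)-G(\theta'),v\rangle$ and to $W(\theta,\theta')/\|\theta-\theta'\|$.

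*Square-root recursion.* If $e_{t+1}\le C(\sqrt{be_t}+b)$ with $C\ge1$, and $e_0\le Nb$, then $e_t\le8C^2b$ for $t\ge p$. Indeed, each term of the sequence $\max\{1,e_t/(4C^2b)\}$ is at most the square root of the preceding term.

### *A.2. Reduction to a Perturbed Thresholding Problem*

Let $\Theta$ consist of the $2s$-sparse vectors in a ball around $\theta_0$, of fixed radius large enough for (C4).

**Lemma A1.** *With probability tending to one, $\|G(\theta_0)\|_*\le C\sqrt\kappa$, $\|G_N(\theta_0)\|_*\le Cr$, and*

$$\|G(\theta)-G(\theta')\|_*\le C\big(\sqrt{\kappa\|\theta-\theta'\|}+\kappa\big)\quad\text{for all }\theta,\theta'\in\Theta. \tag{A3}$$

*The same bound holds for $G_N$ with $r^2$ in place of $\kappa$. Moreover, for all $I\subset\{1,\dots,n\}$ and all $2s$-sparse $u$,*

$$\sum_{i\in I}(x_i^{\mathrm T}u)^2\le C\ell(s+|I|)\|u\|^2. \tag{A4}$$

**Proof.** On each support, take a $1/(Nd)$-net of $\Theta$ and a $1/2$-net of the unit sphere. The total number of net points is at most $e^{Cs\ell}$. Applying (A2) with $h=Cs\ell$ gives the bounds at $\theta_0$ (take $\chi=w=1$), and gives (A3) for net points.

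With probability tending to one, $\max_i\|x_i\|\le d$. If $\theta^\#$ is the net point nearest to $\theta$, then at every observation

$$|\psi_\theta-\psi_{\theta^\#}|\le\chi:=I\{|y-x^{\mathrm T}\theta^\#|\le1/N\}.$$

By (A2), $P_n[|x^{\mathrm T}v|\chi]\le C\kappa$ over both nets. The population gradients at $\theta$ and $\theta^\#$ differ by at most $C/N$. This proves (A3), and the proof for $G_N$ is identical.

A standard Gaussian $|I|\times2s$ matrix has norm above $\sqrt{|I|}+\sqrt{2s}+w$ with probability at most $e^{-w^2/2}$. Taking $w^2=C\ell(s+|I|)$ and a union bound over rows and columns gives (A4). □

Define

$$z=\theta_0-\frac1N\sum_{i>n}x_i\psi_{\theta_0}(x_i,y_i).$$

This vector is independent of the data on machine 1.

**Lemma A2.** *On the events of Lemma A1 and (C4), all the minimizers exist. The estimators $\widehat\theta$ and $\theta^{(t)}$, $t\ge p$, lie within $Cr$ of $\theta_0$. For $a,\theta\in\Theta$ within $O(r)$ of $\theta_0$,*

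$$\nabla\mathcal L_N(\theta)=\theta-z+o(\kappa),\qquad \nabla\widetilde{\mathcal L}_a(\theta)=\theta-z+G(\theta)-G(a)+o(\kappa), \tag{A5}$$

*with remainders measured in $\|\cdot\|_*$. For $t>p$,*

$$\big\|\theta^{(t)}-z_{S_t}+[G(\theta^{(t)})-G(\theta^{(t-1)})]_{S_t}\big\|\le C\kappa. \tag{A6}$$

**Proof.** We have $\nabla\widetilde{\mathcal L}_a(\theta)=\nabla\mathcal L(\theta)+G(\theta)-G(a)+G_N(a)$. Let $a\in\Theta$ and $e=\|a-\theta_0\|$. For $\theta_0+u\in\Theta$ on a ray from $\theta_0$ through an $s$-sparse vector, with $\|u\|=R=o(1)$, integration gives

$$\widetilde{\mathcal L}_a(\theta_0+u)-\widetilde{\mathcal L}_a(\theta_0)\ge R\big\{R/4-C\big(\sqrt{\kappa(R+e)}+r\big)\big\}.$$

This is positive for $R=C'(\sqrt{\kappa e}+r)$ with $C'$ large. By convexity, it stays positive farther along the ray. Since $\theta_0$ is feasible, minimizers exist and lie within $R$ of $\theta_0$. The square-root recursion with $b=r$ gives the bound on $\theta^{(t)}$. The same argument along rays applies to $\mathcal L_N$.

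Next, $G_N(\theta_0)=\theta_0-z+G(\theta_0)/m$. The remainders in (A5) are therefore at most $C(r^{3/2}+\sqrt\kappa/m)$. This is $o(\kappa)$ because $r^2=\kappa/m$, $m\sqrt\kappa\to\infty$ and $\kappa\to0$.

Finally, let $v$ be a unit vector supported on $S_t$. Convexity and minimality give $\langle\nabla\widetilde{\mathcal L}_{\theta^{(t-1)}}(\theta^{(t)}+uv),v\rangle\ge0$ for $u>0$. Apply (A5) and (A3), let $u\downarrow0$, and optimize over $v$ to obtain (A6). □

Integrating (A5) shows that, for $s$-sparse $a,\theta,\theta'$ within $O(r)$ of $\theta_0$,

$$\begin{aligned}\widetilde{\mathcal L}_a(\theta)-\widetilde{\mathcal L}_a(\theta')={}&\tfrac12\|\theta-z\|^2-\tfrac12\|\theta'-z\|^2+W(\theta,\theta')\\&+\langle G(\theta')-G(a),\theta-\theta'\rangle+o(\kappa)\|\theta-\theta'\|.\end{aligned} \tag{A7}$$

### *A.3. Nearly Optimal Lists*

Rank the variables by $|z_j|$. Let $S^*$ contain the top $s$, and put $z^*=z_{S^*}$. For $|S|=s$, define $\Delta_S=z_S-z^*$ and $J(S)\ge0$ by

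$$J(S)^2=sN\big(\|z_S-z\|^2-\|z^*-z\|^2\big).$$

Let $\mathcal S(J)=\{S:|S|=s,\ J(S)\le J\}$.

**Lemma A3.** *For large $N$, with probability at least $1-\alpha/4$, we have $\|z^*-\theta_0\|\asymp r$ and the following.*

*(a) Every $S$ satisfies $|S\setminus S^*|\le CJ(S)$ and*

$$\|\Delta_S\|^2\le C\delta(|S\setminus S^*|)^2+\frac{J(S)^2}{sN},\qquad \big|\|z_S-\theta_0\|^2-\|z^*-\theta_0\|^2\big|\le\frac{CJ(S)^2}{sN}.$$

*(b) $\log|\mathcal S(J)|\le Ch(J)$ for all $J>0$.*

*(c) Let $q\le s/8$. The last $2q$ variables in $S^*$ and the first $2q$ outside it are null and satisfy $z_j^2\asymp\ell/N$. Every $S$ that differs from $S^*$ only in these variables has $J(S)\le Cq$.*

**Proof.** Given the errors on machines $2,\dots,m$, we have $z\sim N(\theta_0,\sigma^2I_d)$, where $N\sigma^2\to\tau(1-\tau)$ in probability. Let $Y_1>Y_2>\cdots$ be the ordered values of $z_j^2/\sigma^2$ over null variables. By Gaussian tail bounds and $s\le\sqrt d$, with probability tending to one,

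$$\ell/2\le Y_{2s}\le Y_1\le2\ell,$$

and every active variable satisfies $|z_j-\theta_{0j}|\le\sigma\sqrt\ell$. By (C2), active variables then have $z_j^2\ge3\sigma^2\ell$. Thus $S^*$ consists of the active variables and the top $s'=s-s_0\ge s/2$ null variables. In particular, $\|z^*-\theta_0\|\asymp r$.

Put $\lambda=\sigma^2(Y_{s'}+Y_{s'+1})/2$ and $g_j=sN|z_j^2-\lambda|$. Then

$$J(S)^2=\sum_{j\in S\triangle S^*}g_j.$$

Active variables satisfy $g_j\ge sNz_j^2/3\ge cs\ell$.

Let $V(y)=-\log P(\chi_1^2>y)$. Mills' inequalities give $1/2\le V'\le1$ on $[1,\infty)$. By Rényi's representation [19], the variables $E_i=i\{V(Y_i)-V(Y_{i+1})\}$ are independent standard exponentials. By the strong law, with probability at least $1-\alpha/8$, all partial averages of the two sequences $E_{s'},E_{s'+1},\dots$ and $E_{s'},E_{s'-1},\dots$ lie in $[c,C]$. Summation by parts gives three bounds:

- the $i$th variable above the cutoff has $g_j\ge ci$;
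- the $i$th variable below it has $g_j\ge cs\log(1+i/s)$;
- for $i\le s/4$, both have $g_j\le Ci$.

For variables with $z_j^2<\sigma^2$, the second bound follows directly from $\lambda\ge\sigma^2\ell/2$.

The first bound gives $J(S)^2\ge c|S^*\setminus S|^2$, and the third gives (c). The rest of (a) follows from the identities

$$\|\Delta_S\|^2=\frac{J(S)^2}{sN}+2\sum_{j\in S\setminus S^*}z_j^2,\qquad \|z_S-\theta_0\|^2-\|z^*-\theta_0\|^2=-\frac{J(S)^2}{sN}+2\sum_{j\in S^*\setminus S}z_j\theta_{0j},$$

because $|z_j\theta_{0j}|\le Cg_j/(sN)$.

For $0<T\le cs/2$, the first two bounds give $\sum_je^{-g_j/T}\le CT$. Hence

$$|\mathcal S(J)|\le e^{J^2/T}\prod_j(1+e^{-g_j/T})\le\exp(J^2/T+CT).$$

Taking $T=\min\{J,cs/2\}$ proves (b). □

Apply (A7) with $\theta=\theta^{(t)}$, $\theta'=z^*$ and $a=\theta^{(t-1)}$. By minimality and (A3), for $t>p$,

$$\|\theta^{(t)}-z_{S_t}\|^2+\frac{J(S_t)^2}{sN}\le Cr\sqrt{\kappa r}\le\frac{Cr^2}{\sqrt\ell}. \tag{A8}$$

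Thus $J(S_t)\le\bar J$, where $\bar J\asymp s\ell^{1/4}$ is chosen to be a power of two. For $J\le\bar J$ and $S\in\mathcal S(J)$, we have

$$h(J)\le Cs\sqrt\ell,\qquad h(J)/n=o(\kappa),\qquad \|\Delta_S\|\le C\delta(J),\qquad \|z_S-\theta_0\|\le Cr.$$

In the remaining probability estimates, we condition on a value of $z$ satisfying Lemma A3. The resulting events are intersected with those of Lemma A1 and (C4).

Apply (A2) with exponent $Ch(J)$, and take a union bound over pairs in $\mathcal S(J)$ and over dyadic $J$. With probability at least $1-\alpha/4$, for all $1\le J\le\bar J$ and $S,S'\in\mathcal S(J)$,

$$\begin{aligned}|W(z_S,z^*)|&\le C\|\Delta_S\|\,\omega(\|\Delta_S\|,h(J)),\\ |\langle G(z_{S'})-G(z^*),\Delta_S\rangle|&\le C\|\Delta_S\|\,\omega(\|\Delta_{S'}\|,h(J)).\end{aligned} \tag{A9}$$

### *A.4. The Effect of the Fitted Coefficients*

We must replace $z_{S'}$ in (A9) by an actual iterate. A bound that is uniform over all coefficient vectors is too weak when $K$ is much smaller than $s$. The next lemma uses (A6) instead.

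**Lemma A4.** *Outside an event of probability $o(1)$, the following holds for all $1\le J\le\bar J$ and $t>3p$. If $S_{t-2p},\dots,S_t\in\mathcal S(J)$, then*

$$\|\theta^{(t)}-z_{S_t}\|\le C\big(\sqrt{\kappa\delta(J)}+\kappa\big), \tag{A10}$$

*and, for every $S\in\mathcal S(J)$,*

$$|\langle G(\theta^{(t)})-G(z_{S_t}),\Delta_S\rangle|\le o(1)\Big(\kappa+\sqrt{\delta(J)h(J)/n}\Big)\|\Delta_S\|. \tag{A11}$$

**Proof.** It suffices to treat dyadic $J$. Write $\delta=\delta(J)$, $h=h(J)$ and $e_j=\|\theta^{(j)}-z_{S_j}\|$. By (A6) and (A3), for $t-2p<j\le t$,

$$e_j\le C\big(\sqrt{\kappa(\delta+e_j+e_{j-1})}+\kappa\big).$$

Absorb the term in $e_j$ and apply the square-root recursion with $b=\sqrt{\kappa\delta}+\kappa$. This proves (A10) at each of the stages $t-p,\dots,t$.

*Step 1: construction of the slabs.* Fix $A_0,\dots,A_p,S\in\mathcal S(J)$ with $S\ne S^*$, and let $v=\Delta_S/\|\Delta_S\|$. With sufficiently large constants, set $M=C\sqrt\ell$ and

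$$\bar b=\kappa\ell^{1/8},\qquad b_0=\bar b+C\sqrt{\kappa\delta},\qquad b_{i+1}=\sqrt{\bar b\,b_i}\ \ (i<p),\qquad b_{p+1}=\kappa/\ell.$$

These radii decrease, and $\bar b\le b_p\le2\bar b$.

Let $B_{-1}$ be the whole sample space and let $u_j^0=z_{A_j}$. For $i=0,\dots,p$, define

$$B_i=B_{i-1}\cap\bigcup_{j=i}^p\{(x,y):|y-x^{\mathrm T}u_j^i|\le Mb_i\},$$

and, for $i<j\le p$,

$$\Phi_j^i=x_{A_j}\big(\psi_{u_j^i}-\psi_{u_{j-1}^i}\big),\qquad u_j^{i+1}=z_{A_j}-(P_n-P)\big[\Phi_j^i1_{B_i^c}\big].$$

Write $u^i=u_p^i$. Let $\mathcal N$ be a fixed $b_{p+1}$-net of the ball of radius $b_p$ among vectors supported on $A_p$, with $\log|\mathcal N|\le Cs\log\ell$.

*Step 2: concentration inside the slabs.* Suppose first that $nP_n$ is a Poisson process of intensity $nP$. Reveal the points outside $B_0$, then the remaining points outside $B_1$, and so on. The set $B_i$ is known before the $i$th of these steps, and the vectors $u_j^{i+1}$ are known after it. By induction, given everything revealed so far, the points in $B_i$ form a Poisson process of intensity $nP|_{B_i}$.

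We may therefore apply (A2) conditionally. Put $h_1=C(ph+\log N)$ and $h_2=Cps\sqrt\ell\ge h_1$. For $i<j\le p$ and $u\in u^p+\mathcal N$, we obtain

$$\begin{aligned}
\|(P_n-P)[\Phi_j^i1_{B_i}]\|&\le C\omega(pMb_i,h_2)\le Cp\sqrt{\kappa b_i},\\
|(P_n-P)[x^{\mathrm T}v\,(\psi_{u^{i+1}}-\psi_{u^i})1_{B_i}]|&\le C\omega(\|u^{i+1}-u^i\|,h_1),\\
|(P_n-P)[x^{\mathrm T}v\,(\psi_u-\psi_{u^p})1_{B_p}]|&\le C\omega(b_p,h_2),\\
(P_n+P)[|x^{\mathrm T}v|\,I\{|y-x^{\mathrm T}u|\le Mb_{p+1}\}1_{B_p}]&\le C(Mb_{p+1}+h_2/n).
\end{aligned} \tag{A12}$$

The first line uses $E[1_{B_i}\mid x]\le CpMb_i$ and a $1/2$-net of the unit sphere on $A_j$.

There are at most $e^{Cph}$ choices of $(A_0,\dots,A_p,S)$ and $O(\log N)$ values of $J$. With large constants in $h_1$ and $h_2$, all the inequalities (A12) hold except with probability $1/N$. The Poisson process has exactly $n$ points with probability at least $1/(e\sqrt n)$, and conditionally on this event it is our sample. Hence (A12) holds for our sample, for all choices at once, with probability $1-o(1)$.

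*Step 3: the construction approximates the iterates.* Now take $A_j=S_{t-p+j}$ and $a_j=\theta^{(t-p+j)}$. We claim that

$$\|a_j-u_j^i\|\le b_i\qquad(0\le i\le j\le p).$$

For $i=0$, this is (A10). By construction,

$$u_j^{i+1}=z_{A_j}-[G(u_j^i)-G(u_{j-1}^i)]_{A_j}+(P_n-P)[\Phi_j^i1_{B_i}].$$

Compare this with (A6). The induction hypothesis, (A3) and the first line of (A12) give

$$\|a_j-u_j^{i+1}\|\le Cp\sqrt{\kappa b_i}\le\ell^{1/16}\sqrt{\kappa b_i}=b_{i+1}.$$

This proves the claim. Write $a=a_p=\theta^{(t)}$. Choose $u^{p+1}\in u^p+\mathcal N$ within $b_{p+1}$ of $a$, and put $u^{p+2}=a$.

*Step 4: telescoping.* Let $\mathcal X$ be the set of points with $|x^{\mathrm T}(a-u^i)|>Mb_i/2$ for some $i\le p+1$. For a given $i$, the set $I$ of such observations satisfies $|I|M^2/4\le C\ell(s+|I|)$ by (A4). Our choice of $M$ forces $|I|\le s$. Thus $\mathcal X$ contains at most $(p+2)s$ observations. The Cauchy–Schwarz inequality, (A4) and the Gaussian tail bound now give

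$$(P_n+P)[|x^{\mathrm T}v|1_{\mathcal X}]\le Cps\sqrt\ell/n.$$

Suppose that $(x,y)\notin\mathcal X$ and $\psi_{u^{i+1}}\ne\psi_{u^i}$ at this point. Then $y$ lies between $x^{\mathrm T}u^i$ and $x^{\mathrm T}u^{i+1}$, so $|y-x^{\mathrm T}a|\le Mb_i/2$. It follows that $|y-x^{\mathrm T}u^{i'}|\le Mb_{i'}$ for every $i'\le i$. For $i\le p$, the point therefore lies in $B_i$. For $i=p+1$, it lies in the set appearing in the last line of (A12), with $u=u^{p+1}$.

Summing the increments from $u^0=z_{S_t}$ to $u^{p+2}=a$ and applying (A12), we get

$$|\langle G(a)-G(z_{S_t}),v\rangle|\le C\Big\{p\,\omega(b_0,h_1)+\omega(\bar b,h_2)+Mb_{p+1}+\frac{p^2s\sqrt\ell}{n}\Big\}.$$

Since $p=O(\log\ell)$, the right side is at most $Cp(\kappa\delta)^{1/4}\sqrt{h_1/n}+o(\kappa)$. Finally,

$$p(\kappa\delta)^{1/4}\sqrt{\frac{h_1}{n}}=p\Big(\frac{h_1^2}{hs\ell}\Big)^{1/4}\Big(\kappa\sqrt{\frac{\delta h}{n}}\Big)^{1/2}.$$

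We have $h_1^2/(hs\ell)\le Cp^2/\sqrt\ell$, because $1\le h\le Cs\sqrt\ell$ and $\log^2N\le s$. This proves (A11). □

### *A.5. A Profitable Exchange*

**Lemma A5.** *Let $q$ be a given integer with $C\le q\le s/8$. For large $N$, with probability at least $1-\alpha/4$, there is a set $S$ such that*

$$J(S)\le Cq,\qquad sN\,W(z_S,z^*)\le-cK^{3/4}q^{5/4}.$$

**Proof.** Put $\delta=\delta(q)$ and $\Gamma=\delta\sqrt{\delta q/n}$. By (A1), $sN\Gamma=K^{3/4}q^{5/4}$ and $n\delta/q\ge\ell r/\kappa\to\infty$.

Divide the variables in Lemma A3(c) into disjoint sets $I_1,I_2\subset S^*$ and $O_1,O_2$ outside $S^*$, each of size $q$. Let $S'=(S^*\setminus I_1)\cup O_1$ and $\xi=G(z_{S'})-G(z^*)$. Note that $\|\Delta_{S'}\|\asymp\delta$.

Let $w_i=(\psi_{z_{S'}}-\psi_{z^*})(x_i,y_i)$ and $H=\sum_{i\le n}w_i^2$. Since $f$ is Lipschitz and $f(0)=1$,

$$P(w_i\ne0)\ge\big(\sqrt{2/\pi}-Cr\big)\|\Delta_{S'}\|\ge c\delta.$$

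Hence $H\ge cn\delta$ with probability tending to one.

The variables in $O_2$ are null and lie outside $S'\cup S^*$, so their columns are independent of $(w_i)$. Given $(w_i)$, the components $\xi_j=n^{-1}\sum_ix_{ij}w_i$, $j\in O_2$, are therefore independent $N(0,H/n^2)$. With probability at least $1-e^{-cq}$, at least $q/10$ of them satisfy $\xi_j\operatorname{sign}(z_j)\le-\sqrt H/n$.

Fix a small $\gamma>0$ and suppose $\gamma q\ge1$. Let $O$ consist of $\lceil\gamma q\rceil$ such indices, and let $I$ be a predetermined subset of $I_2$ of the same size. For $S=(S'\setminus I)\cup O$, the definition of $W$ gives

$$W(z_S,z^*)=\langle\xi,z_O\rangle+\big\{W(z_{S'},z^*)-\langle\xi,z_I\rangle\big\}+W(z_S,z_{S'}).$$

The first term is at most $-c\gamma q\sqrt{\ell/N}\sqrt{\delta/n}=-c\gamma\Gamma$.

The term in braces involves only predetermined sets. By (A2), it is at most $C\Gamma/\sqrt q$ with probability at least $1-\alpha/8$.

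For the last term, $\|z_S-z_{S'}\|\le C\sqrt\gamma\,\delta$, and there are at most $\exp\{2\gamma q\log(e/\gamma)\}$ choices of $O$. By (A2) and a union bound, it is at most $C\gamma^{5/4}\log(e/\gamma)\Gamma$ with probability at least $1-2e^{-\gamma q}$.

None of these constants depends on $\gamma$. Choose $\gamma$ small and then the lower limit on $q$ large. The sum is then at most $-c\Gamma$, and Lemma A3(c) gives $J(S)\le Cq$. □

### *A.6. Completion of the Proof*

We work on the intersection of the preceding events, using Lemma A5 for one value of $q$ specified below. For large $N$, this intersection has probability at least $1-\alpha$.

*Step 1: the pooled estimator and part (i).* Put $\hat e=\|\widehat\theta-z_{\widehat S}\|$ and $\hat J=J(\widehat S)$. Integrate the first formula in (A5) and use $\mathcal L_N(\widehat\theta)\le\mathcal L_N(z^*)$. With Lemma A3(a), this gives

$$\hat e^2+\frac{\hat J^2}{sN}\le o(\kappa)\|\widehat\theta-z^*\|\le o(\kappa)\Big(\hat e+\frac{\hat J}{\sqrt{sN}}+\delta(\hat J)\Big).$$

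By (A1), $sN\hat e^2+\hat J^2\le o(1)(K^2+K^{3/2}\hat J^{1/2})$. Therefore

$$\hat J=o(K),\qquad|\widehat S\setminus S^*|=o(K),\qquad\|\widehat\theta-z^*\|=o(\delta(K)). \tag{A13}$$

By (A5), the estimator in Remark 2 equals $P_s(z+e)$ with $\|e\|_*=o(\kappa)$. It minimizes $\frac12\|\theta-z\|^2-\langle e,\theta\rangle$ over $s$-sparse vectors, so the same calculation proves that remark.

By (A8) and Lemma A3(a), $\|\theta^{(t)}-\theta_0\|=\|z^*-\theta_0\|+o(r)$ for $t>p$. Together with (A13), this proves (i).

*Step 2: two comparisons.* Let $t>3p$ and $a=\theta^{(t)}$, and put $\Lambda(S)=\widetilde{\mathcal L}_a(z_S)-\widetilde{\mathcal L}_a(z^*)$. Write $R=\|z_{S_{t+1}}-a\|$. By (A3), (A5) and (A6), both

$$\big\|[\nabla\widetilde{\mathcal L}_a(z_{S_{t+1}})]_{S_{t+1}}\big\|\quad\text{and}\quad\|\theta^{(t+1)}-z_{S_{t+1}}\|$$

are at most $C(\sqrt{\kappa R}+\kappa)$. Convexity and the minimality of $\theta^{(t+1)}$ then give, for every set $S$ of size $s$,

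$$\Lambda(S_{t+1})\le\Lambda(S)+C\kappa(R+\kappa). \tag{A14}$$

Suppose also that $S_{t-2p},\dots,S_{t+1}\in\mathcal S(J)$, where $K\vee1\le J\le\bar J$. By (A1), $\kappa\le\sqrt{\delta(J)h(J)/n}$. Combining (A7), (A9) and (A11), we find that every $S\in\mathcal S(J)$ satisfies

$$\Big|\Lambda(S)-\frac{J(S)^2}{2sN}-W(z_S,z^*)\Big|\le\|\Delta_S\|\sqrt{\frac{h(J)}n}\Big\{C\|\Delta_{S_t}\|^{1/2}+o(1)\delta(J)^{1/2}\Big\}. \tag{A15}$$

*Step 3: the upper bound.* Take $S=S^*$ in (A14), and note that $R\le C\delta(J)$ by (A10). Apply (A15) and (A9) to $S_{t+1}$. By (A1) and $K\le Cs$,

$$J(S_{t+1})^2\le CsN\delta(J)\sqrt{\frac{\delta(J)h(J)}n}=CK^{3/4}J^{5/4}\sqrt{1+J/s}\le CK^{1/4}J^{7/4}. \tag{A16}$$

Let $J_i$ be the maximum of $K\vee1$ and $\sup\{J(S_t):t>p+i(2p+1)\}$. Then $J_0\le\bar J\le N$, and (A16) gives

$$\frac{J_{i+1}}{K\vee1}\le C\Big(\frac{J_i}{K\vee1}\Big)^{7/8}.$$

Hence $J_{6p}\le C(K\vee1)$. If $K\le1$, one more application of (A16) gives $J(S_t)\le CK^{1/8}$. When $K$ is below a small constant, this forces $S_t=S^*$ by Lemma A3(a). In all cases, there is thus a constant $C_1\ge1$ such that

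$$J(S_t)\le C_1K\quad\text{for all }t>p+(6p+1)(2p+1).$$

For large $N$, this range includes all $t\ge T_0-2p$. Part (ii) follows from Lemma A3(a), (A10) and (A13).

*Step 4: the lower bound.* Take $J=C_1K$, so that $h(J)\le CK$. Apply Lemma A5 with $q=\lfloor\beta K\rfloor$, where $\beta$ is a small constant and $K$ exceeds a large constant. We obtain a set $S\in\mathcal S(J)$, not depending on $t$, with

$$\tfrac12J(S)^2+sN\,W(z_S,z^*)\le Cq^2-cK^{3/4}q^{5/4}\le-c_1K^2$$

for some constant $c_1>0$.

Suppose that, for some $t\ge T_0$ and $\eta\in(0,1)$, both $\|\Delta_{S_t}\|$ and $\|\Delta_{S_{t+1}}\|$ are at most $\eta\delta(K)$. By (A15), (A9) and (A1),

$$sN\Lambda(S)\le\big(-c_1+C\sqrt\eta+o(1)\big)K^2,\qquad sN\Lambda(S_{t+1})\ge-C\eta K^2.$$

By (A10), $R+\kappa\le(2\eta+o(1))\delta(K)$. Since $sN\kappa\delta(K)=K^2$, inequality (A14) implies $c_1\le C\sqrt\eta+o(1)$. This is false for a sufficiently small fixed $\eta$.

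Consequently, some $t'\in\{t,t+1\}$ has $\|\Delta_{S_{t'}}\|>\eta\delta(K)$. By (A10) and (A13),

$$\|\theta^{(t')}-\widehat\theta\|\ge(\eta-o(1))\delta(K).$$

Also $J(S_{t'})^2/(sN)=o(\delta(K)^2)$, so Lemma A3(a) gives $|S_{t'}\setminus S^*|\ge cK$. By (A13), $D_{t'}\ge cK-o(K)$. This proves (iii). □
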